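\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[textwidth=6in,textheight=9in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}

\title{A short analysis of randomized progressive iterative regularization for data fitting problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note, we revisit the regularized randomized progressive iterative approximation of Cen, Zhang and Zhong, and give short proofs of its convergence theorems and its stochastic error estimate. Convergence follows from a telescoping sum, without eigenvalues, and holds in mean square and almost surely. The error estimate follows from one orthogonal projection, which controls the regularization bias and the model error together. Its constants are explicit, and they are independent of the problem size whenever the spectral decay exponent exceeds $1/2$.
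\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}}data fitting, least squares, randomized iteration, Tikhonov regularization, orthogonal projection}

\section{Introduction}
Recovering a curve or a surface from noisy samples is a basic task in geometric design and approximation theory. Progressive iterative approximation (PIA) carries it out by repeatedly moving control points; see \cite{LMD} for a survey.

Deng and Lin \cite{DL} developed a least-squares form of PIA in 2014. In 2024, Wu and Liu \cite{WL} published a randomized form (RPIA), which moves one block of control points at a time, and proved that it converges in expectation. Cen, Zhang and Zhong \cite{CZZ} added a Tikhonov penalty in 2025. They proved convergence in expectation for curves and surfaces \cite[Theorems 4.1 and 4.2]{CZZ}, and an error estimate under random noise that determines the regularization parameter \cite[Theorem 5.1]{CZZ}. Their convergence proofs bound the spectral radius of an averaged iteration matrix. Their error estimate passes through an energy inequality, a supremum over test vectors and a weighted Cauchy--Schwarz inequality in an eigenbasis. Ling and Zhang \cite[Theorem 2.1]{LZ} used the same scheme in 2026.

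The shortest earlier routes that we know come from neighboring fields. For convergence, one can write a linear recursion for the mean error, as in Gower and Richt\'arik \cite{GR} and Du and Sun \cite[Theorem 2]{DS}. This is brief, but it still requires a spectral bound, and it controls only the means. Mean-square convergence is obtained by a second argument, which involves the smallest singular value \cite{LL}, \cite[Theorem 7]{DS}. For the error estimate, one can start from the classical bias--variance formula of ridge regression \cite[Proposition 1]{HKZ}. One then expands the bias in eigenvectors, maximizes a scalar filter, estimates the model error separately, and combines the two bounds.

We work instead with the residual of the augmented least-squares system on which the algorithm already runs. This gives the following simplifications.
\begin{enumerate}
\item For curves, we add up the decreases of the squared residual. No iteration matrix, eigenvalue or singular value is needed, and one inequality gives convergence in expectation, in mean square and almost surely.
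\item For surfaces, we check that the iteration is a special case of the one for curves, so there is no second convergence argument.
\item For the error estimate, we project the residual of the reference control points. All the steps concerning bias and model error are replaced by the fact that a projection does not increase length. This also removes the factor $\lambda^{-1/\alpha}$ that multiplies the model error in \cite{CZZ}.
\end{enumerate}

The tools are classical, and our contribution is the shorter route to these theorems. The one-step inequality \eqref{descent} is the usual one for block coordinate descent \cite{Nes}, and summing such inequalities is standard in nonconvex optimization; see, e.g., \cite{LTP}. The augmented form of ridge regression appears in Marquardt \cite{Mar}. Bounds for the bias in terms of the penalty appear in \cite[Remark 4]{HKZ} and \cite[Lemma 4]{MR}, and our treatment of the variance is the usual one. None of these results is assumed in the proofs.

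Section 2 recalls the method. Section 3 proves the two convergence theorems, Section 4 proves the error estimate, and Section 5 concludes.

\section{The regularized RPIA method}
This section fixes the notation for the two algorithms of \cite{CZZ}. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix. Both algorithms act separately on each spatial coordinate, so we take the data to be scalar. For points in $\R^2$ or $\R^3$, the results apply to each coordinate.

\subsection{The case of curves}
Consider curves $\mathcal C(x)=\sum_{i=1}^n\mu_i(x)p_i$. Let $A=(\mu_i(x_j))_{j,i}\in\R^{m\times n}$ be the collocation matrix, $y\in\R^m$ the data, $\Gamma$ the penalty matrix and $\lambda\ge0$. The function to be minimized is
\begin{equation}\label{aug}
\|Ap-y\|^2+\lambda\|\Gamma p\|^2=\|\hat Ap-\hat y\|^2,\qquad
\hat A=\begin{bmatrix}A\\ \sqrt\lambda\,\Gamma\end{bmatrix},\quad
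\hat y=\begin{bmatrix}y\\0\end{bmatrix}.
\end{equation}
Partition the column indices into nonempty blocks, and write $\hat A_U$ for the columns in a block $U$. Fix a starting vector $p^{(0)}$, and let $r^{(k)}=\hat y-\hat Ap^{(k)}$ be the residual. Step $k$ draws a block $U$ with probability $\|\hat A_U\|^2/\|\hat A\|^2$, independently of earlier draws, and sets
\begin{equation}\label{curve}
p_U^{(k+1)}=p_U^{(k)}+\frac{\hat A_U^Tr^{(k)}}{\|\hat A_U\|^2}.
\end{equation}
Entries outside $U$ do not change.

\subsection{The case of surfaces}
Consider surfaces $\mathcal S(s,t)=\sum_{i,j}\mu_i(s)\nu_j(t)P_{ij}$, with collocation matrices $A,B$, penalty matrices $L_u,L_v$ and data matrix $Y$. The function to be minimized is $\|\hat AP\hat B^T-\hat Y\|^2$, where
\[
\hat A=\begin{bmatrix}A\\ \sqrt\lambda\,L_u\end{bmatrix},\qquad
\hat B=\begin{bmatrix}B\\ \sqrt\lambda\,L_v\end{bmatrix},\qquad
\hat Y=\begin{bmatrix}Y&0\\0&0\end{bmatrix}.
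\]
Partition the columns of both $\hat A$ and $\hat B$ into blocks, fix $P^{(0)}$, and let $R^{(k)}=\hat Y-\hat AP^{(k)}\hat B^T$. Step $k$ draws blocks $U$ and $V$ with probabilities $\|\hat A_U\|^2/\|\hat A\|^2$ and $\|\hat B_V\|^2/\|\hat B\|^2$, independently of each other and of earlier draws. It changes only the entries in $U\times V$:
\begin{equation}\label{surface}
P_{U,V}^{(k+1)}=P_{U,V}^{(k)}+\frac{\hat A_U^TR^{(k)}\hat B_V}{\|\hat A_U\|^2\|\hat B_V\|^2}.
\end{equation}

\section{Convergence analyses for the regularized RPIA method}
In this section the data are fixed, and expectations refer to the choice of blocks. The two theorems contain Theorems 4.1 and 4.2 of \cite{CZZ}. The hypothesis made there that the data points outnumber the control points is not needed.

\subsection{The case of curves}
\begin{theorem}\label{thm-curve}
Let $\hat A$ be any real matrix of full column rank, let $\hat y$ be any vector, and let $p^*$ minimize $\|\hat Ap-\hat y\|^2$. Then the iteration \eqref{curve} satisfies
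\[
\E\sum_{k=0}^\infty\|p^{(k)}-p^*\|^2<\infty .
\]
In particular, $p^{(k)}\to p^*$ almost surely and in mean square, and $\E p^{(k)}\to p^*$. The fitting curves converge to the least-squares curve in the same three senses.
\end{theorem}

\begin{proof}
Put $g^{(k)}=\hat A^Tr^{(k)}$. If step $k$ draws $U$, then $r^{(k+1)}=r^{(k)}-\hat A_Ug_U^{(k)}/\|\hat A_U\|^2$. Expanding the square and using $\|\hat A_Uv\|\le\|\hat A_U\|\|v\|$, we get
\begin{equation}\label{descent}
\|r^{(k)}\|^2-\|r^{(k+1)}\|^2
=\frac{2\|g_U^{(k)}\|^2}{\|\hat A_U\|^2}-\frac{\|\hat A_Ug_U^{(k)}\|^2}{\|\hat A_U\|^4}
\ge\frac{\|g_U^{(k)}\|^2}{\|\hat A_U\|^2}.
\end{equation}
Given the earlier draws, $U$ has probability $\|\hat A_U\|^2/\|\hat A\|^2$, so the last term has mean $\|g^{(k)}\|^2/\|\hat A\|^2$. Take expectations and sum over $k$. The left side telescopes, and therefore
\[
\E\sum_{k=0}^\infty\|g^{(k)}\|^2\le\|\hat A\|^2\|r^{(0)}\|^2 .
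\]
The normal equations give $p^*-p^{(k)}=(\hat A^T\hat A)^{-1}g^{(k)}$, which proves the first assertion.

The terms of a nonnegative series with finite expected sum tend to zero almost surely and in mean. Also $\|\E p^{(k)}-p^*\|^2\le\E\|p^{(k)}-p^*\|^2$. Finally, each value $\mathcal C(x)$ is a linear function of $p$.
\end{proof}

\begin{remark}
The theorems of \cite{CZZ} state no rate, but \eqref{descent} also gives the familiar one of \cite{LL,DS}. Let $\tau$ be the least eigenvalue of $\hat A^T\hat A$, and put $f_k=\|\hat A(p^{(k)}-p^*)\|^2$. Then $f_k$ differs from $\|r^{(k)}\|^2$ by a constant, and $\|g^{(k)}\|^2\ge\tau f_k$. Hence $\E f_k\le(1-\tau/\|\hat A\|^2)^kf_0$.
\end{remark}

\subsection{The case of surfaces}
\begin{theorem}\label{thm-surface}
Let $\hat A$ and $\hat B$ have full column rank, and let $P^*$ minimize $\|\hat AP\hat B^T-\hat Y\|^2$. Then all conclusions of Theorem \ref{thm-curve} hold for the iteration \eqref{surface}, its limit $P^*$ and the fitting surfaces.
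\end{theorem}

\begin{proof}
The linear map $M:P\mapsto\hat AP\hat B^T$ is injective, and its transpose is $R\mapsto\hat A^TR\hat B$. Its column with index $(i,j)$ is $a_ib_j^T$, where $a_i$ and $b_j$ are the columns of $\hat A$ and $\hat B$. Since $\|a_ib_j^T\|=\|a_i\|\|b_j\|$, we have $\|M_{U\times V}\|=\|\hat A_U\|\|\hat B_V\|$ and $\|M\|=\|\hat A\|\|\hat B\|$. Thus \eqref{surface}, including its probabilities, is the iteration \eqref{curve} for $M$ with the blocks $U\times V$. Theorem \ref{thm-curve} applies.
\end{proof}

\section{Optimal estimation for the regularization parameter}
We now compare the limit $p^*$ with a fixed reference vector $\bar p\in\R^n$, and expectations refer to the noise. The data are
\[
y=A\bar p+\epsilon+e,\qquad \E e=0,\qquad \E[ee^T]=\sigma^2I,
\]
where $\epsilon\in\R^m$ is a deterministic model error. This includes independent, identically distributed noise with mean zero and variance $\sigma^2$. Let $\Gamma\in\R^{n\times n}$ be invertible, let $\lambda>0$, and put $Q=A\Gamma^{-1}$.

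Theorem 5.1 of \cite{CZZ} is written in the variables $\Gamma p^*$ and $\Gamma\bar p$. Since $Q\Gamma=A$, it is the estimate \eqref{czz} below. As in the proof given there, the data term of the objective is understood to be squared, and $\sum_i\epsilon_i^2$ runs over all entries of $\epsilon$.

\begin{assumption}\label{ass}
There are $c,\alpha>0$ such that the eigenvalues $\rho_1\ge\dots\ge\rho_n\ge0$ of $Q^TQ$ satisfy $\rho_k\le ck^{-\alpha}$.
\end{assumption}

\begin{theorem}\label{thm-noise}
Let $p^*$ minimize \eqref{aug}. For every $\lambda>0$,
\begin{equation}\label{main}
\E\|Ap^*-A\bar p\|^2\le\lambda\|\Gamma\bar p\|^2+\|\epsilon\|^2+\sigma^2N(\lambda),
\qquad N(\lambda)=\sum_{k=1}^n\Big(\frac{\rho_k}{\rho_k+\lambda}\Big)^2 .
\end{equation}
If Assumption \ref{ass} holds with $\alpha>1/2$, then $N(\lambda)\le\kappa\lambda^{-1/\alpha}$, where $\kappa=2\alpha c^{1/\alpha}/(2\alpha-1)$. Consequently, under Assumption \ref{ass} and for $0<\lambda\le1$,
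\begin{equation}\label{czz}
\E\|Ap^*-A\bar p\|^2\le C\lambda\|\Gamma\bar p\|^2+C\,\frac{\sigma^2+\|\epsilon\|^2}{\lambda^{1/\alpha}},
\end{equation}
with $C=\max\{1,\kappa\}$ if $\alpha>1/2$, and $C=n$ otherwise.
\end{theorem}

\begin{proof}
Let $\Pi=\hat A(\hat A^T\hat A)^{-1}\hat A^T$ be the orthogonal projection onto the range of $\hat A$. Its upper left $m\times m$ block is $H=Q(Q^TQ+\lambda I)^{-1}Q^T$. Since $\hat Ap^*=\Pi\hat y$,
\begin{equation}\label{proj}
\hat A(p^*-\bar p)=\Pi(\hat y-\hat A\bar p)=\Pi b+\Pi\begin{bmatrix}e\\0\end{bmatrix},
\qquad b=\begin{bmatrix}\epsilon\\-\sqrt\lambda\,\Gamma\bar p\end{bmatrix}.
\end{equation}
The first $m$ rows read $Ap^*-A\bar p=z+He$, where $z$ is deterministic and $\|z\|\le\|\Pi b\|\le\|b\|$. Hence
\[
\E\|Ap^*-A\bar p\|^2=\|z\|^2+\sigma^2\tr H^2\le\|b\|^2+\sigma^2N(\lambda),
\]
because $H$ has the same nonzero eigenvalues as $(Q^TQ+\lambda I)^{-1}Q^TQ$. This is \eqref{main}.

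Put $K=(c/\lambda)^{1/\alpha}$. Assumption \ref{ass} gives $\rho_k/(\rho_k+\lambda)\le\min\{1,(K/k)^\alpha\}$, and this bound is nonincreasing in $k$. For $\alpha>1/2$ it follows that
\[
N(\lambda)\le\int_0^\infty\min\{1,(K/t)^{2\alpha}\}\,dt=K+\frac{K}{2\alpha-1}=\kappa\lambda^{-1/\alpha}.
\]
For every $\alpha$ we have $N(\lambda)\le n$. Both cases of \eqref{czz} follow, since $\lambda^{-1/\alpha}\ge1$ for $\lambda\le1$.
\end{proof}

\begin{remark}
Let $\alpha>1/2$, $\sigma>0$ and $\bar p\ne0$. The bound $\lambda\|\Gamma\bar p\|^2+\|\epsilon\|^2+\kappa\sigma^2\lambda^{-1/\alpha}$ is smallest when
\[
\lambda^{1+1/\alpha}=\frac{\kappa\,\sigma^2}{\alpha\|\Gamma\bar p\|^2}.
\]
This is the parameter rule of \cite[Remark 5.1]{CZZ}, with an explicit constant and without the condition $\|\epsilon\|^2<\sigma^2$ imposed there.
\end{remark}

\begin{remark}
The proofs in \cite{CZZ,LZ} require $\alpha>1$, and in that range they also bound the energy norm $\|\hat A(p^*-\bar p)\|$. To recover this, keep all rows of \eqref{proj}. The noise term has squared length $e^THe$, and the same integral with $\alpha$ in place of $2\alpha$ gives
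\[
\E\|\hat A(p^*-\bar p)\|^2=\|\Pi b\|^2+\sigma^2\tr H
\le\lambda\|\Gamma\bar p\|^2+\|\epsilon\|^2+\frac{\alpha\sigma^2}{\alpha-1}\Big(\frac c\lambda\Big)^{1/\alpha}.
\]
\end{remark}

\begin{remark}
For $\alpha\le1/2$, the constant in \eqref{czz} must depend on $n$. Take $\Gamma=I$, $A=\operatorname{diag}(k^{-\alpha/2})_{k=1}^n$, $\bar p=0$, $\epsilon=0$ and $\sigma=1$. Then $b=0$, and the expected error equals $\sum_{k=1}^n(1+\lambda k^\alpha)^{-2}$. For every fixed $\lambda>0$, this tends to infinity with $n$.
\end{remark}

\section{Concluding remarks}
The three theorems of Cen, Zhang and Zhong follow from two properties of the augmented residual $\hat y-\hat Ap$. Along the iteration, the decreases of its squared length have a finite sum, which forces convergence for curves and surfaces alike. At the reference control points, its projection onto the range of $\hat A$ is the fitting error, which gives the stochastic estimate. Eigenvalues enter the three proofs only through the variance $\sigma^2\tr H^2$.

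\end{document}
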